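\documentclass[fleqn,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}

\begin{document}

\title{On the joint and the individual distances from an $n\times n$
matrix polynomial to $k\le n$ prescribed eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P(\lambda)$ be an $n\times n$ matrix polynomial of degree $m$ and
norm one. Suppose that each of $k$ given distinct numbers,
$2\le k\le n$, becomes an eigenvalue after some perturbation of
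weighted spectral norm at most $\eta$. When all coefficients may be
perturbed, we construct one perturbation of size $O(\eta^{1/q})$,
$q=\lceil (k-1)/m\rceil$, that makes all $k$ numbers eigenvalues. No
genericity or linear independence assumption is needed, the constant
does not depend on $P(\lambda)$ or $n$, and the exponent is optimal.
For points of the unit disc, the worst-case dependence on their gaps
is also determined up to a constant factor. When some coefficients
are kept fixed, we decide whether such a bound exists, and find its
optimal exponent for $n\ge 2k^3$. An example shows that the hypothesis
$k\le n$ cannot be omitted.
\end{abstract}

\section{Introduction}

Let $P(\lambda)=\sum_{j=0}^m A_j\lambda^j$ be an $n\times n$ matrix
polynomial, and measure a perturbation of $A_j$ in the spectral norm,
relative to a weight $w_j$. Tisseur \cite{tisseur} showed that the
distance from $P(\lambda)$ to the matrix polynomials with a given
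eigenvalue $\mu$, that is, the backward error of $\mu$, is
\begin{equation}\label{single}
 D_w(P,\{\mu\})=\frac{s_n(P(\mu))}{w_0+w_1|\mu|+\cdots+w_m|\mu|^m},
\end{equation}
where $s_n$ is the smallest singular value. Multiple eigenvalues and
sets of eigenvalues are harder to treat. For matrices they were
studied by Malyshev \cite{malyshev} and Lippert \cite{lippert}, among
others, and Papathanasiou and Psarrakos \cite{papa} bounded the
weighted distance to matrix polynomials with a prescribed multiple
eigenvalue. For perturbations of the constant term, Karow and Mengi
\cite{karme} and Karow, Kressner and Mengi \cite{kkm} derived singular
value characterizations that hold under nondegeneracy assumptions.

In 2014, Kokabifar, Loghmani, Psarrakos and Karbassi \cite{klpk}
introduced the weighted distance $D_w(P,\Sigma)$ for a set $\Sigma$ of
$k\le n$ distinct numbers. From a block matrix of divided differences
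they obtained a lower bound $\beta_{low}$ and an upper bound. The
upper bound requires certain vectors to be linearly independent, and
it involves the pseudoinverse of the matrix that they form. More
recently, Gnazzo and Robol \cite[Theorem 2.6]{gr} bounded the Frobenius
norm backward error of a set of eigenvalues by the individual
residuals, times the norm of the pseudoinverse of a Khatri--Rao product
built from singular vectors. For $k\le m+1$ this factor is bounded
independently of $P(\lambda)$; see \cite[Lemma 2.8]{gr}. For larger $k$
it is not, and their bound need not tend to zero with the residuals
(Example \ref{ex1} below). As they point out, referring to an example
in \cite{kkm}, small individual backward errors can be misleading.

In this paper, we ask how large $D_w(P,\Sigma)$ can be when the $k$
individual distances (\ref{single}) are at most $\eta$. For positive
weights and $2\le k\le n$, we prove that
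\[
 D_w(P,\Sigma)\le C\,\|P\|_w^{1-1/q}\,\eta^{1/q},
 \qquad q=\left\lceil\frac{k-1}{m}\right\rceil ,
\]
where $\|P\|_w=\max_j\|A_j\|_2/w_j$ and $C$ depends only on $\Sigma$
and the weights. The exponent is optimal for every $\Sigma$, even if
$\eta$ is replaced by the larger of $\eta$ and the optimized bound
$\beta_{low}$ (Theorem \ref{main}). If $\Sigma=\{\mu_1,\dots,\mu_k\}$
lies in the closed unit disc, $\|P\|_w\le1$, and the individual
distances are at most $\varepsilon_1,\dots,\varepsilon_k$, then the
largest possible joint distance is
\[
 \min\Bigl\{1,\ \max_i\Bigl(\varepsilon_i\Big/
 \prod_{j\ne i}|\mu_i-\mu_j|\Bigr)^{1/q}\Bigr\},
\]
up to factors that depend only on $k$, $m$ and the weights (Theorem
\ref{gaps}). If some weights vanish, then $q$ is replaced by an
interpolation index of $\Sigma$, and our upper and lower exponents
agree for $n>2k^2(q-1)$.

The main idea is to move the approximate eigenvectors apart before
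removing the residuals. This is done by low rank updates, during which
every other point of $\Sigma$ is protected first by a left singular
vector and then by a right one. Section \ref{prel} contains the
definitions. Section \ref{first} gives this construction, and Section
\ref{second} gives a second one for arbitrary weights. The bounds and
their optimality are proved in Section \ref{bounds}, and two examples
are worked out in Section \ref{examples}.

\section{Preliminaries}\label{prel}

Throughout, $P(\lambda)=\sum_{j=0}^mA_j\lambda^j$ with $m\ge1$ and
$A_j\in\C^{n\times n}$. Its \emph{spectrum} is
$\sigma(P)=\{\mu\in\C:\det P(\mu)=0\}$. We do not require $A_m$ to be
nonsingular. The set $\Sigma=\{\mu_1,\dots,\mu_k\}$ consists of
distinct complex numbers, and $2\le k\le n$ except in Example
\ref{ex2}. We write $\|\cdot\|$ for the spectral norm,
$s_1\ge s_2\ge\cdots$ for singular values, $\dagger$ for the
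Moore--Penrose pseudoinverse, and $\succeq$ for the semidefinite
order. An \emph{isometry} is a matrix with orthonormal columns.

\begin{definition}
Let $w_0>0$ and $w_1,\dots,w_m\ge0$ be weights. Set
$w(\lambda)=\sum_j w_j\lambda^j$, $S=\{j:w_j>0\}$ and
$w_*=\min_{j\in S}w_j$. A matrix or scalar polynomial is
\emph{admissible} if it has the form
$\Delta(\lambda)=\sum_{j\in S}\Delta_j\lambda^j$, and its norm is then
$\|\Delta\|_w=\max_{j\in S}\|\Delta_j\|/w_j$. The distance of
\cite{klpk} is
\[
 D_w(P,\Sigma)=\min\{\|\Delta\|_w:\ \Delta\text{ admissible},\
 \Sigma\subseteq\sigma(P+\Delta)\}.
\]
We also set
\[
 \eta_i=\frac{s_n(P(\mu_i))}{w(|\mu_i|)},\qquad
 \eta=\max_i\eta_i,\qquad
 M=\max_i\frac{\|P(\mu_i)\|}{w(|\mu_i|)} .
\]
\end{definition}

An admissible $\Delta$ satisfies $\|\Delta(z)\|\le\|\Delta\|_w\,w(|z|)$.
Hence $\eta\le D_w(P,\Sigma)$. Also $\eta\le M$, and $M\le\|P\|_w$ if all
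weights are positive.

\begin{definition}
Let $\W_p$ be the span of the products of $p$ admissible scalar
polynomials, with $\W_0=\C$. Since $0\in S$, we have
$\W_0\subseteq\W_1\subseteq\cdots$. The \emph{interpolation index} $q$
is the least $p$ such that every function on $\Sigma$ is the
restriction of an element of $\W_p$. If there is no such $p$, then
$q=\infty$.
\end{definition}

The monomials that span $\W_p$ are exactly those that occur in
$w(\lambda)^p$, and they occur with positive coefficients. Thus $q$ is
also the least $p$ for which the $k\times k$ matrix
$[\,w(\mu_i\bar\mu_j)^p\,]$ is positive definite.

\begin{definition}
A \emph{separating system of length $p$} consists of admissible scalar
polynomials $f_{i,s}$ $(1\le i\le k,\ 1\le s\le p)$ such that
$f_{i,s}(\mu_i)=1$ and $f_{i,1}\cdots f_{i,p}$ vanishes on
$\Sigma\setminus\{\mu_i\}$. We put
\[
 \kappa_{i,s}=w(|\mu_i|)\,\|f_{i,s}\|_w\ge1,\qquad
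 K_i=\kappa_{i,1}\cdots\kappa_{i,p}.
\]
\end{definition}

\begin{lemma}\label{index}
\textup{(a)} If all weights are positive, then
$q=\lceil(k-1)/m\rceil$ and there is a separating system of length $q$.

\textup{(b)} We have $q=\infty$ if and only if there are $i\ne j$ with
$\mu_i^e=\mu_j^e$ for all $e\in S$. Otherwise $q\le k-1$, and there is
a separating system of length $k-1$.
\end{lemma}

\begin{proof}
(a) Here $\W_p$ consists of all polynomials of degree at most $pm$,
which gives the value of $q$. For each $i$, split the other $k-1$
indices into sets $\J_1,\dots,\J_q$ of at most $m$ elements, and take
\begin{equation}\label{lagr}
 f_{i,s}(\lambda)=\prod_{j\in\J_s}\frac{\lambda-\mu_j}{\mu_i-\mu_j}.
\end{equation}

(b) If such $i$ and $j$ exist, then every element of every $\W_p$ has
equal values at $\mu_i$ and $\mu_j$. If not, then for each $j\ne i$
take the factor $(\lambda^e-\mu_j^e)/(\mu_i^e-\mu_j^e)$ with a suitable
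$e\in S$. The products of these factors form a Lagrange basis on
$\Sigma$ that lies in $\W_{k-1}$.
\end{proof}

Finally, we recall the lower bound of \cite{klpk}. For $\gamma>0$, let
$F_\gamma[P,\Sigma]$ be the block lower triangular matrix with blocks
$\gamma^{i-j}P[\mu_j,\dots,\mu_i]$ $(1\le j\le i\le k)$, where the
brackets denote divided differences. Let $F_\gamma[\varpi,\Sigma]$ be
the $k\times k$ matrix formed in the same way from the numbers
\begin{gather*}
 \varpi[\mu_i]=w(|\mu_i|),\qquad
 \varpi[\mu_i,\mu_{i+1}]=\sum_{e\in S}w_e
 \frac{|\mu_i^e-\mu_{i+1}^e|}{|\mu_i-\mu_{i+1}|},\\
 \varpi[\mu_j,\dots,\mu_i]=
 \frac{\varpi[\mu_j,\dots,\mu_{i-1}]+\varpi[\mu_{j+1},\dots,\mu_i]}
 {|\mu_j-\mu_i|}\qquad(i\ge j+2).
\end{gather*}
With $\rho=nk-k+1$, Theorem 4.3 of \cite{klpk} gives
\[
 D_w(P,\Sigma)\ge\beta_{low}(P,\Sigma,\gamma)
 =\frac{s_\rho(F_\gamma[P,\Sigma])}{\|F_\gamma[\varpi,\Sigma]\|}.
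\]
Let $T_\gamma$ be the lower bidiagonal matrix with diagonal
$\mu_1,\dots,\mu_k$ and subdiagonal entries $\gamma$. By the formula of
Opitz \cite{opitz},
\begin{equation}\label{opitz}
 F_\gamma[P,\Sigma]=\sum_jT_\gamma^{\,j}\otimes A_j .
\end{equation}
This holds for polynomials of any size and degree, and it shows that
$F_\gamma[\,\cdot\,,\Sigma]$ is multiplicative.

\section{Construction of a perturbation}\label{first}

Fix a separating system of length $p$, and integers
$r_1,\dots,r_k\ge0$ with
\[
 r_1+\cdots+r_k\le n .
\]
We shall make each $\mu_i$ an eigenvalue of geometric multiplicity at
least $r_i$. For $D_w(P,\Sigma)$ one takes all $r_i=1$; the isometries
below are then unit vectors, and the updates have rank at most one.

For a matrix polynomial $Q$, let $\nu_j(Q)=s_{n-r_j+1}(Q(\mu_j))$, with
$\nu_j(Q)=0$ if $r_j=0$. Since $Q(\mu_j)$ is square,
\begin{equation}\label{minmax}
 \nu_j(Q)=\min_V\|Q(\mu_j)V\|=\min_U\|U^*Q(\mu_j)\|,
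\end{equation}
where $U$ and $V$ range over the $n\times r_j$ isometries.

We first describe a \emph{sweep at $\mu_i$}, for an index with
$r_i\ge1$. It reduces $\nu_i$ to zero and increases no other $\nu_j$.
Write $f_s=f_{i,s}$, and partition the indices $j\ne i$ into possibly
empty sets $\J_1,\dots,\J_p$ such that $f_s(\mu_j)=0$ for $j\in\J_s$.
The input is a matrix polynomial $Q_0$ and positive numbers
$d_0=1,d_1,\dots,d_{p-1}$.

Choose isometries $Y_0$ and $U_j$ $(j\ne i)$, as in (\ref{minmax}), with
\[
 \|Q_0(\mu_i)Y_0\|=\nu_i(Q_0),\qquad \|U_j^*Q_0(\mu_j)\|=\nu_j(Q_0).
\]
Put $R=Q_0(\mu_i)Y_0$ and $\Pi_0=I_n$. Step $s$ $(s=1,\dots,p)$ produces
\[
 Q_s(\lambda)=Q_{s-1}(\lambda)+f_s(\lambda)E_s
\]
with a constant matrix $E_s$. At the start of the step, choose for each
$j\in\J_s$ an isometry $V_j$ with
$\|Q_{s-1}(\mu_j)V_j\|=\nu_j(Q_{s-1})$. Let $\Pi_s$ be the orthogonal
projector onto the orthogonal complement of the columns of all $V_j$,
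$j\in\J_1\cup\cdots\cup\J_s$. For $s<p$ we shall also produce an
$n\times r_i$ matrix $Y_s$ with
\begin{equation}\label{inv}
 Q_s(\mu_i)Y_s=R,\qquad Y_s^*\Pi_sY_s\succeq d_s^2I .
\end{equation}
These relations hold for $s=0$.

Let $1\le s<p$, and assume (\ref{inv}) for $s-1$. The conditions
\begin{equation}\label{cond}
 \Pi_sx=x,\qquad
 U_j^*Q_{s-1}(\mu_i)x=0\quad(j\in\J_{s+1}\cup\cdots\cup\J_p)
\end{equation}
define a subspace of $\C^n$ of codimension at most
$\sum_{j\ne i}r_j\le n-r_i$. Hence there is an $n\times r_i$ isometry
$X_s$ whose columns satisfy them. By the polar decomposition, we may
multiply $X_s$ on the right by a unitary matrix so that
$X_s^*Y_{s-1}\succeq0$. Set
\[
 Y_s=Y_{s-1}+d_sX_s .
\]
For both $\Pi=\Pi_{s-1}$ and $\Pi=\Pi_s$ we have $\Pi X_s=X_s$, and so
\[
 Y_s^*\Pi Y_s=Y_{s-1}^*\Pi Y_{s-1}+2d_sX_s^*Y_{s-1}+d_s^2I .
\]
All three terms are positive semidefinite. Therefore
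$Y_s^*\Pi_sY_s\succeq d_s^2I$ and
$Y_s^*\Pi_{s-1}Y_s\succeq d_{s-1}^2I$. By the second inequality,
\[
 (\Pi_{s-1}Y_s)^\dagger=(Y_s^*\Pi_{s-1}Y_s)^{-1}Y_s^*\Pi_{s-1}
\]
is a left inverse of $Y_s$ of norm at most $1/d_{s-1}$. Define
\[
 E_s=-d_s\,Q_{s-1}(\mu_i)X_s\,(\Pi_{s-1}Y_s)^\dagger .
\]
Since $f_s(\mu_i)=1$, we get
$Q_s(\mu_i)Y_s=Q_{s-1}(\mu_i)(Y_s-d_sX_s)=R$. Thus (\ref{inv}) holds
for $s$.

In the last step, we define
\[
 E_p=-R\,(\Pi_{p-1}Y_{p-1})^\dagger .
\]
By (\ref{inv}), the matrix $Y_{p-1}$ has rank $r_i$ and
$Q_p(\mu_i)Y_{p-1}=0$.

\begin{lemma}\label{sweep}
A sweep at $\mu_i$ gives $\nu_i(Q_p)=0$ and $\nu_j(Q_p)\le\nu_j(Q_0)$
for $j\ne i$. Moreover,
\[
 \|E_s\|\le\frac{d_s}{d_{s-1}}\,\|Q_{s-1}(\mu_i)\|\quad(s<p),\qquad
 \|E_p\|\le\frac{\nu_i(Q_0)}{d_{p-1}} .
\]
\end{lemma}

\begin{proof}
Only the assertion for $j\ne i$ remains to be checked. Let $j\in\J_t$.
For $s<t$, the conditions (\ref{cond}) give $U_j^*E_s=0$. Hence
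$U_j^*Q_{t-1}(\mu_j)=U_j^*Q_0(\mu_j)$, and
$\nu_j(Q_{t-1})\le\nu_j(Q_0)$ by (\ref{minmax}). Step $t$ does not
change the value at $\mu_j$, because $f_t(\mu_j)=0$. For $s>t$ we have
$E_s=E_s\Pi_{s-1}$, so $E_sV_j=0$. Consequently,
\[
 \nu_j(Q_p)\le\|Q_p(\mu_j)V_j\|=\|Q_{t-1}(\mu_j)V_j\|
 =\nu_j(Q_{t-1})\le\nu_j(Q_0),
\]
as claimed.
\end{proof}

We now sweep at each point in turn, and balance the sizes of the
updates.

\begin{theorem}\label{constr}
Suppose that there is a separating system of length $p$, and let
$r_1+\cdots+r_k\le n$. Put
\[
 \tau_i=\frac{\nu_i(P)}{w(|\mu_i|)},\qquad
 H=p\sum_{i=1}^k(K_i\tau_i)^{1/p}.
\]
For every $L\ge\max\{2M,(2H)^p\}$, there is an admissible $\Delta$ with
\[
 \|\Delta\|_w\le HL^{1-1/p},\qquad
 \dim\ker(P+\Delta)(\mu_i)\ge r_i\quad(i=1,\dots,k).
\]
In particular, with $c=p\sum_iK_i^{1/p}$, one can achieve
\begin{equation}\label{holder}
 \|\Delta\|_w\le2^{p-1}c^{\,p}\,M^{1-1/p}\,(\max_i\tau_i)^{1/p}.
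\end{equation}
\end{theorem}

\begin{proof}
We may assume that $H>0$. Let $t_i=(K_i\tau_iL^{p-1})^{1/p}$, so that
\[
 p\sum_it_i=HL^{1-1/p}\le L/2 .
\]
Starting from $P$, perform one sweep at each $\mu_i$ with $\tau_i>0$,
using $d_s=d_{s-1}t_i/(L\kappa_{i,s})$. By Lemma \ref{sweep}, no sweep
increases any $\nu_j$, and all $\nu_j$ vanish at the end.

We claim that every update in the sweep at $\mu_i$ has norm at most
$t_i$. Suppose that the claim holds for all earlier updates. The
current polynomial $Q$ then satisfies $\|Q-P\|_w\le L/2$, and hence
$\|Q(\mu_i)\|\le L\,w(|\mu_i|)$. Lemma \ref{sweep} gives
\begin{gather*}
 \|f_{i,s}E_s\|_w\le\kappa_{i,s}L\,\frac{d_s}{d_{s-1}}=t_i\qquad(s<p),\\
 \|f_{i,p}E_p\|_w\le\frac{\kappa_{i,p}\tau_i}{d_{p-1}}
 =\frac{K_i\tau_iL^{p-1}}{t_i^{p-1}}=t_i .
\end{gather*}
This proves the claim, and the sum of the updates is the required
$\Delta$. Since $c\ge1$ and $\tau_i\le M$, the choice $L=(2c)^pM$ is
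allowed, and it gives (\ref{holder}).
\end{proof}

\begin{remark}
If all weights are positive, then the matrix polynomials with a
nonsingular leading coefficient and linearly independent eigenvectors
for $\mu_1,\dots,\mu_k$ are dense in
$\mathcal X=\{Q:\deg Q\le m,\ \Sigma\subseteq\sigma(Q)\}$. So these
properties can be imposed at an arbitrarily small extra cost.

To see this, let $\mathcal O\subseteq\mathcal X$ be nonempty and
relatively open. Shrink it to a neighbourhood of a point where
$\sum_j\dim\ker Q(\mu_j)$ is least. Each of these kernels then has
constant dimension on $\mathcal O$, and depends continuously on $Q$.
Choose $Q_0\in\mathcal O$ and unit eigenvectors $v_1,\dots,v_k$ whose
span has the largest possible dimension. Suppose that some $v_i$ lies
in the span of the others. Sweep at $\mu_i$ with all $r_j=1$, but carry
out step $p$ by the same rule as the earlier steps. Every $Q_s$ lies in
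$\mathcal X$. If the ratios $d_s/d_{s-1}$ are small, then every $Q_s$
lies in $\mathcal O$, and each $V_j$ can be chosen close to $v_j$. Since
$\Pi_pY_p\ne0$, the eigenvectors $Y_p$ and $V_j$ $(j\ne i)$ of $Q_p$
span a space of larger dimension, a contradiction. Hence there is a
matrix $N$ with $Nv_j=\mu_jv_j$ for all $j$, and
$Q_0(\lambda)+t(\lambda^mI-N^m)$ has the required properties for small
$t\ne0$.
\end{remark}

\section{Construction for arbitrary weights}\label{second}

When some weights vanish, an interpolant in $\W_q$ may be a sum of
several products, so that a separating system of length $q$ need not
exist. Here we realize each product by a cycle of rank one terms, a
device familiar from linearizations and from determinantal
representations \cite{valiant}. We assume that
\[
 q<\infty,\qquad n>2k^2(q-1).
\]
We use the complex plank theorem of Ball \cite{ball} in the following
form: for unit vectors $u_1,\dots,u_k$ in a complex Hilbert space,
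there is a unit vector $y$ with $|u_i^*y|\ge k^{-1/2}$ for all $i$.

Put $P_i=P(\mu_i)$, $M_0=\max_i\|P_i\|$ and $\eta_0=\max_is_n(P_i)$.
Suppose for the moment that every $P_i$ has an inverse $G_i$.

\begin{lemma}\label{pairs}
There are unit vectors $y_a,z_a$ $(a=0,1,\dots,k(q-1))$ such that
$z_a^*G_iy_b=0$ for all $i$ and all $a\ne b$, and such that the numbers
$h_a(i)=z_a^*G_iy_a$ satisfy
\[
 |h_0(i)|\ge\frac1{k\eta_0},\qquad
 |h_a(i)|\ge\frac1{kM_0}\quad(a\ge1).
\]
\end{lemma}

\begin{proof}
Suppose that the pairs with indices $b<a$ have been chosen. Let
$\mathcal Y$ be the space of vectors $y$ with $z_b^*G_iy=0$, and
$\mathcal Z$ the space of vectors $z$ with $z^*G_iy_b=0$, for all $i$
and all $b<a$. Both have codimension at most $ka$. Let
$\hat G_i:\mathcal Y\to\mathcal Z$ be $G_i$ followed by the orthogonal
projection onto $\mathcal Z$. Since $2ka<n$, there is a unit vector
$y\in\mathcal Y$ with $G_iy\in\mathcal Z$. Hence $\|\hat G_i\|\ge1/M_0$.
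For $a=0$ we have $\|\hat G_i\|=\|G_i\|\ge1/\eta_0$.

The plank theorem, applied to leading right singular vectors of the
$\hat G_i$, gives a unit vector $y_a\in\mathcal Y$ with
$\|\hat G_iy_a\|\ge k^{-1/2}\|\hat G_i\|$ for all $i$. Applied to the
directions of the vectors $\hat G_iy_a$, it gives a unit vector
$z_a\in\mathcal Z$ with $|z_a^*G_iy_a|\ge\|\hat G_i\|/k$ for all $i$.
\end{proof}

Relabel the indices $a\ge1$ as pairs $(l,s)$ with $1\le l\le k$ and
$1\le s\le q-1$. Let $(l,0)$ and $(l,q)$ both stand for the index $0$.
We identify functions on $\Sigma$ with vectors in $\C^k$, multiply them
entrywise, and set $H_l=\prod_{s=1}^{q-1}h_{(l,s)}$.

By the definition of $q$, there is a basis $\mathcal B$ of $\C^k$ whose
elements are products of $q$ admissible monomials. Let $\Lambda$ be a
constant such that the coordinate vector of every $u\in\C^k$ in this
basis has $1$-norm at most $\Lambda\|u\|_\infty$. Both $\mathcal B$ and
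$\Lambda$ depend only on $\Sigma$ and $S$.

\begin{lemma}\label{colour}
There are $b_1,\dots,b_k\in\mathcal B$ and $c_1,\dots,c_k\in\C$ with
\[
 \sum_{l=1}^kc_lH_lb_l=\frac1{h_0},\qquad
 |c_l|\le\Lambda k^q\eta_0M_0^{q-1}.
\]
\end{lemma}

\begin{proof}
We select one vector from each of $k$ sets, as in the colourful
Carath\'eodory theorem \cite{barany}. Each set $H_l\mathcal B$ is a
basis. Choose $b_1,\dots,b_k\in\mathcal B$, with repetitions allowed,
to maximize $|\det[H_1b_1\ \cdots\ H_kb_k]|$. The maximum is positive,
because each column can be chosen outside the span of the previous
ones. So the equation has a unique solution $c_1,\dots,c_k$.

For a fixed $l$, expand $1/h_0=\sum_{b\in\mathcal B}\xi_bH_lb$. By
Cramer's rule and maximality,
\[
 |c_l|\le\sum_b|\xi_b|\le\Lambda\,\|1/(h_0H_l)\|_\infty .
\]
Lemma \ref{pairs} now gives the bound.
\end{proof}

Write $b_l=\lambda^{e_{l,1}}\cdots\lambda^{e_{l,q}}$ with $e_{l,s}\in S$,
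choose $t_l$ with $t_l^q=c_l$, and define the admissible polynomial
\[
 \Delta(\lambda)=-\sum_{l=1}^k\sum_{s=1}^q
 t_l\,\lambda^{e_{l,s}}\,y_{(l,s)}z_{(l,s-1)}^* .
\]
Fix $i$, and define scalars by $\zeta_0=1$ and
\[
 \zeta_{(l,s)}=t_l\,\mu_i^{e_{l,s}}\,h_{(l,s-1)}(i)\,\zeta_{(l,s-1)}
 \qquad(1\le s\le q-1).
\]
The vector $x=G_i\sum_a\zeta_ay_a$ satisfies $z_a^*x=h_a(i)\zeta_a$; in
particular, $x\ne0$. In $(P_i+\Delta(\mu_i))x$, the terms with $a\ne0$
cancel by the recursion, which leaves
\[
 (P_i+\Delta(\mu_i))x=
 \Bigl(1-h_0(i)\sum_{l=1}^kc_lH_l(i)\,b_l(\mu_i)\Bigr)y_0=0 .
\]
Hence $\Sigma\subseteq\sigma(P+\Delta)$, and
$\|\Delta\|_w\le kq\max_l|t_l|/w_*$.

The argument applies to any invertible matrices $P_1,\dots,P_k$. If
some of them are singular, we approximate them by invertible matrices
and take a convergent subsequence of the resulting perturbations. We
have proved the following result.

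\begin{theorem}\label{constr2}
If $q<\infty$ and $n>2k^2(q-1)$, then
\[
 D_w(P,\Sigma)\le\frac{k^2q\,\Lambda^{1/q}}{w_*}\,
 M_0^{1-1/q}\,\eta_0^{1/q}.
\]
\end{theorem}

\section{Bounds for $D_w(P,\Sigma)$}\label{bounds}

To test the two constructions, we use the following family. Let
$g_1,\dots,g_p$ $(p\le n)$ be admissible scalar polynomials with product
$g$. With $e_1,\dots,e_n$ the standard basis, set
\[
 \Pi=I-e_1e_1^T,\qquad
 Z=\sum_{s=1}^{p-1}g_s\,e_{s+1}e_s^T+g_p\,e_1e_p^T,\qquad
 P_\delta=\Pi-\delta Z\quad(\delta>0).
\]

\begin{lemma}\label{small}
For all $i$ and all $\gamma>0$,
\[
 s_n(P_\delta(\mu_i))\le\delta^p|g(\mu_i)|,\qquad
 s_\rho(F_\gamma[P_\delta,\Sigma])\le\delta^p\,\|F_\gamma[g,\Sigma]\|.
\]
\end{lemma}

\begin{proof}
The vector polynomial $v=\sum_{s=1}^p\delta^{s-1}g_1\cdots g_{s-1}e_s$
has first entry $1$ and satisfies $P_\delta v=-\delta^pg\,e_1$. This
gives the first inequality. By (\ref{opitz}),
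\[
 F_\gamma[P_\delta,\Sigma]\,F_\gamma[v,\Sigma]
 =-\delta^pF_\gamma[g,\Sigma]\otimes e_1 .
\]
The $nk\times k$ matrix $F_\gamma[v,\Sigma]$ contains $I_k$ as a
submatrix. Its range therefore has dimension $k$, and the restriction
of $F_\gamma[P_\delta,\Sigma]$ to this range has norm at most
$\delta^p\|F_\gamma[g,\Sigma]\|$. Since $s_\rho$ is the $k$th smallest
singular value, the second inequality follows.
\end{proof}

\begin{lemma}\label{large}
Let $\phi(f)=\sum_ic_if(\mu_i)$ be a functional that vanishes on
$\W_{p-1}$ and satisfies $\phi(g)=1$. Let $\mathbb D=\{z:|z|\le r\}$
contain $\Sigma$, and let $a,b>0$ be such that
\[
 |\phi(f)|\le a\max_{\mathbb D}|f|\ \text{ for all polynomials }f,\qquad
 w(r)\le b,\qquad \max_s\max_{\mathbb D}|g_s|\le b .
\]
Then
\[
 D_w(P_\delta,\Sigma)\ge\frac{\delta}{pa(2b)^p}\qquad\text{for}\quad
 0<\delta\le\delta_0=\frac1{4a(2b)^{p+1}} .
\]
\end{lemma}

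\begin{proof}
From $\phi(g)=1$ we get $ab^p\ge1$. Hence $2b\delta\le1/2$, and the
asserted lower bound is at most $\delta$. It is therefore enough to
consider an admissible $\Delta$ with
$\Sigma\subseteq\sigma(P_\delta+\Delta)$ and $t=\|\Delta\|_w\le\delta$.
Write $P_\delta+\Delta=\Pi-E$, where $E=\delta Z-\Delta$ is admissible
and $\|E(z)\|\le2b\delta$ on $\mathbb D$. Define
\[
 \psi_l[E]=e_1^TE(\Pi E)^{l-1}e_1\in\W_l\qquad(l\ge1).
\]
On $\mathbb D$, the trailing block of order $n-1$ of $\Pi-E$ is
invertible. By the Neumann series, its Schur complement is
$-\sum_{l\ge1}\psi_l[E]$, so this series vanishes on $\Sigma$. The
functional $\phi$ annihilates the terms with $l<p$, and hence
\[
 |\phi(\psi_p[E])|\le a\sum_{l>p}(2b\delta)^l
 \le2a(2b\delta)^{p+1}\le\delta^p/2 .
\]
On the other hand, $\psi_p[\delta Z]=\delta^pg$. Replacing the $p$
factors $E$ by $\delta Z$ one at a time, we obtain
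\[
 |\phi(\psi_p[E])-\delta^p|\le a\,p\,(2b\delta)^{p-1}\,b\,t .
\]
The two inequalities give $t\ge\delta/(pa(2b)^p)$.
\end{proof}

The next theorem combines these lemmas with the two constructions.

\begin{theorem}\label{main}
Let $2\le k\le n$, and let $q$ be the interpolation index. There are
constants $c,C>0$, depending only on $\Sigma$ and the weights, for
which the following hold.
\begin{description}
\item[(a)] If all weights are positive, so that
$q=\lceil(k-1)/m\rceil$, or if $q<\infty$ and $n>2k^2(q-1)$, then every
$P(\lambda)$ satisfies
\begin{equation}\label{mainineq}
 \eta\le D_w(P,\Sigma)\le C\,M^{1-1/q}\,\eta^{1/q}.
\end{equation}
If it is only assumed that $q<\infty$, then (\ref{mainineq}) holds with
$k-1$ in place of $q$.
\item[(b)] If $q<\infty$, then no exponent larger than $1/q$ is
possible. For small $\delta>0$, there is a bounded family of matrix
polynomials $P$, with nonsingular leading coefficients, such that
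\[
 D_w(P,\Sigma)\ge c\,\delta,\qquad \eta\le C\delta^q,\qquad
 \sup_{\gamma>0}\beta_{low}(P,\Sigma,\gamma)\le C\delta^q .
\]
\item[(c)] If $q=\infty$, then there is a bounded family of matrix
polynomials with $\eta\to0$ and $D_w(P,\Sigma)\ge c$.
\end{description}
\end{theorem}

\begin{proof}
(a) For positive weights, and for the last assertion, apply Lemma
\ref{index} and (\ref{holder}) with all $r_i=1$. For $n>2k^2(q-1)$,
apply Theorem \ref{constr2}, noting that $M_0\le M\max_iw(|\mu_i|)$ and
$\eta_0\le\eta\max_iw(|\mu_i|)$.

(b) By the minimality of $q$, some nonzero functional
$\phi(f)=\sum_ic_if(\mu_i)$ vanishes on $\W_{q-1}$. It does not vanish
on $\W_q$. After scaling, therefore, $\phi(g_1\cdots g_q)=1$ for some
admissible monomials $g_s$. Since $q\le k-1<n$, Lemmas \ref{small} and
\ref{large} apply with $p=q$. They give the first two inequalities for
$P_\delta$.

By Lemma \ref{index}(b), each $\varpi[\mu_i,\mu_{i+1}]$ is positive, and
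hence so is $\varpi[\mu_1,\dots,\mu_k]$. The first column of
$F_\gamma[\varpi,\Sigma]$ then shows that the norm of this matrix is at
least a positive multiple of $\max\{1,\gamma\}^{k-1}$. Consequently,
there is a constant $C'$ such that every scalar or matrix polynomial
$E$ satisfies
\begin{equation}\label{unif}
 \|F_\gamma[E,\Sigma]\|\le C'\,\|F_\gamma[\varpi,\Sigma]\|\,
 \max_i\|E(\mu_i)\|\qquad(\gamma>0).
\end{equation}
With $E=g$, Lemma \ref{small} gives the third inequality.

Finally, $\eta$ is continuous in $P$, and so is
$\sup_\gamma\beta_{low}$, by (\ref{unif}) and Weyl's inequality. The
distance $D_w(P,\Sigma)$ is lower semicontinuous in $P$, since the
condition $\Sigma\subseteq\sigma(P+\Delta)$ is closed. Thus the three
inequalities persist, with other constants, for
$P_\delta+t\lambda^mI$ when $t\ne0$ is small enough. For such $t$ the
leading coefficient is nonsingular.

(c) By Lemma \ref{index}(b), we may assume that
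$\Delta(\mu_1)=\Delta(\mu_2)$ for every admissible $\Delta$. Take
$P(\lambda)=\diag(\delta\lambda,I_{n-1})$, so that $\eta=O(\delta)$. If
$\|\Delta(\mu_1)\|<1$, then the Schur complements of the trailing
blocks of $(P+\Delta)(\mu_1)$ and $(P+\Delta)(\mu_2)$ differ by
$\delta(\mu_1-\mu_2)$. They cannot both vanish, and so
$D_w(P,\Sigma)\ge1/w(|\mu_1|)$.
\end{proof}

For positive weights, the first construction also has the correct
dependence on the gaps between the points. Put
$\pi_i=\prod_{j\ne i}|\mu_i-\mu_j|$.

\begin{theorem}\label{gaps}
Let all weights be positive, $2\le k\le n$ and $q=\lceil(k-1)/m\rceil$.
\begin{description}
\item[(a)] With the numbers $K_i$ of the system (\ref{lagr}),
\begin{equation}\label{explicit}
 D_w(P,\Sigma)\le q\,(2\|P\|_w)^{1-1/q}\sum_{i=1}^k(K_i\eta_i)^{1/q}.
\end{equation}
\item[(b)] Let $|\mu_i|\le1$ and $\varepsilon_i\ge0$ for all $i$, and
set $\Omega=\min\{1,\max_i(\varepsilon_i/\pi_i)^{1/q}\}$. Then
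\[
 c\,\Omega\le\sup\{D_w(P,\Sigma):\ \|P\|_w\le1,\
 \eta_i\le\varepsilon_i\text{ for all }i\}\le C\,\Omega ,
\]
where $C=2^{m+1}kq\,w(1)/w_*$, and $c>0$ depends only on $k$, $m$ and
the weights.
\end{description}
\end{theorem}

\begin{proof}
(a) Let $H$ be as in Theorem \ref{constr}, with $p=q$ and all $r_i=1$.
If $(2H)^q\le2\|P\|_w$, then apply that theorem with $L=2\|P\|_w$.
Otherwise the right side of (\ref{explicit}) is at least $\|P\|_w$, and
we can take $\Delta=-P$.

(b) The polynomials $g_s=\prod_{j\in\J_s}(\lambda-\mu_j)$ have
coefficients of modulus at most $2^m$. Hence
$K_i\le(2^mw(1)/w_*)^q/\pi_i$. The upper bound follows from
(\ref{explicit}) and from $D_w(P,\Sigma)\le\|P\|_w\le1$.

For the lower bound, assume that $\Omega>0$. Let $i$ maximize
$\varepsilon_i/\pi_i$, and take the polynomials $g_1,\dots,g_q$ that
belong to this $i$. Their product $g$ is monic of degree $k-1$. The
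divided difference
\[
 \phi(f)=f[\mu_1,\dots,\mu_k]=\frac1{2\pi\mathrm i}\oint_{|z|=2}
 \frac{f(z)\,dz}{\prod_j(z-\mu_j)}
\]
satisfies $\phi(g)=1$. It vanishes on $\W_{q-1}$, because
$(q-1)m\le k-2$. Lemma \ref{large} applies with $r=2$, $a=2$ and
$b=\max\{w(2),3^m\}$, which do not depend on $\Sigma$.

Take $\delta=\delta_0\Omega\le1$ and $P=\theta P_\delta$, where
$\theta=w_*/(1+2^m)$. Then $\|P\|_w\le1$. Lemma \ref{small} gives
$\eta_j=0$ for $j\ne i$, and $\eta_i\le\delta^q\pi_i\le\varepsilon_i$.
Finally, $D_w(P,\Sigma)\ge\theta\delta_0\Omega/(2q(2b)^q)$.
\end{proof}

Any set $\Sigma$ can be brought into the unit disc by a substitution
$\lambda\mapsto r\lambda$, which replaces $w_j$ by $w_jr^j$. The proof
also shows that the worst case occurs when $k-1$ of the points are
already exact eigenvalues.

\begin{remark}
The first construction yields a converse to the lower bound of
\cite{klpk}. Since $T_\gamma$ is diagonalizable, (\ref{opitz}) shows
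that $F_\gamma[P,\Sigma]$ is similar to $\bigoplus_iP(\mu_i)$, by a
matrix whose condition number depends only on $\Sigma$ and $\gamma$.
Thus $\beta_{low}=0$ exactly when $\sum_i\dim\ker P(\mu_i)\ge k$, and
this can happen while $D_w(P,\Sigma)>0$. Let $\widetilde D_w(P,\Sigma)$
be the weighted distance to the matrix polynomials with this weaker
property. For positive weights, $2\le k\le n$ and fixed $\gamma>0$,
\[
 \beta_{low}(P,\Sigma,\gamma)\le\widetilde D_w(P,\Sigma)
 \le C_\gamma\,M^{1-1/q}\,\beta_{low}(P,\Sigma,\gamma)^{1/q},
\]
where $C_\gamma$ does not depend on $P$ or $n$.

The first inequality follows from Weyl's inequality and the estimate
$\|F_\gamma[\Delta,\Sigma]\|\le\|\Delta\|_w\|F_\gamma[\varpi,\Sigma]\|$
in the proof of \cite[Lemma 4.2]{klpk}. For the second, let $r_i$ count
how many of the $k$ smallest singular values of $\bigoplus_iP(\mu_i)$
come from $P(\mu_i)$. Then $\sum_ir_i=k\le n$, each $\tau_i$ is at most
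a constant times $\beta_{low}$, and (\ref{holder}) applies. The
exponent is again optimal. Indeed, in the proof of Lemma \ref{large}
every matrix $(P_\delta+\Delta)(\mu_i)$ has rank at least $n-1$, so that
lemma also holds for $\widetilde D_w$.
\end{remark}

\begin{remark}
Two ranges remain open. If some weights vanish, $q<\infty$ and
$k\le n\le2k^2(q-1)$, then our results place the optimal exponent
between $1/(k-1)$ and $1/q$; it equals $1/q$ whenever there is a
separating system of length $q$. For $k>n$ we do not determine the
exponent, and Example \ref{ex2} shows that it can be smaller than
$1/q$.
\end{remark}

\section{Examples}\label{examples}

In both examples all weights are equal to $1$, and the estimates are
derived by hand.

\begin{example}\label{ex1}
Let $\Sigma$ consist of the three cube roots of unity, and let
\[
 P(\lambda)=\begin{bmatrix}0&-\alpha\lambda&0\\
 -\beta\lambda&1&0\\0&0&1\end{bmatrix},\qquad
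 0<\alpha\le1,\quad 0<\beta<1 .
\]
Here $q=2$, $\|P\|_w=1$ and $K_i=4/3$. The vectors $(1,\beta\mu_i,0)^T$
show that $\eta\le\alpha\beta/2$, and (\ref{explicit}) gives
\[
 D_w(P,\Sigma)\le4\sqrt{3\alpha\beta}.
\]

Suppose instead that the singular vectors of the matrices $P(\mu_i)$
are kept as eigenvectors. For $|\mu|=1$,
\[
 P(\mu)=\diag(\mu^2,\mu,1)\,P(1)\,\diag(1,\bar\mu,1).
\]
So the right singular vector for $s_3(P(\mu_i))$ is a multiple of
$(1,x\mu_i,0)^T$, where $x\ne0$ does not depend on $i$. These three
vectors are linearly dependent, and \cite[Theorem 4.4]{klpk} does not
apply. If they are eigenvectors of $P+\Delta$, then the quadratic
$(P+\Delta)(\lambda)(1,x\lambda,0)^T$ vanishes identically. Its leading
coefficient gives $(A_1+\Delta_1)e_2=0$, whence $\|\Delta_1\|\ge\alpha$.
The upper bound of \cite[Theorem 2.6]{gr} bounds the norm of such a
perturbation, so it is also at least $\alpha$. For $\alpha=1$ and
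$\beta=10^{-16}$ it is at least $1$, while (\ref{explicit}) is below
$7\cdot10^{-8}$.

For $\alpha=\beta=\delta$ we obtain the family $P_\delta$ with
$g_1=g_2=\lambda$. Lemma \ref{large} applies with
$\phi(f)=\frac13\sum_i\mu_if(\mu_i)$, $r=a=1$ and $b=2$. Hence
\[
 \eta\le\delta^2/2,\qquad
 \delta/32\le D_w(P,\Sigma)\le4\sqrt3\,\delta\qquad(\delta\le1/256).
\]
For $\delta=10^{-8}$, each point of $\Sigma$ has backward error below
$10^{-16}$, but the set has backward error above $3\cdot10^{-10}$.
\end{example}

The second example shows that Theorem \ref{main}(a) needs a hypothesis
on $n$.

\begin{example}\label{ex2}
Let $n=2$, $m=8$ and $\Sigma=\{1,2,\dots,16\}$, so that $k=mn$ and
$q=2$. Put
\[
 B(z)=\begin{bmatrix}z^8+z^4-z^2&z^6-1\\ z^4+1&z^2\end{bmatrix},\qquad
 P(\lambda)=\delta^8B(\lambda/\delta).
\]
Then $\det B=1$, $\det P=\delta^{16}$, and
$P(\lambda)\to\diag(\lambda^8,0)$ as $\delta\to0$. Hence
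$\eta=O(\delta^{16})$, and (\ref{mainineq}) would give
$D_w(P,\Sigma)=O(\delta^8)$. We claim that in fact
$D_w(P,\Sigma)\ge c\,\delta^{15/2}$ for some $c>0$ and all small
$\delta$.

If not, then along a sequence $\delta\to0$ there are polynomials
$X(\lambda)=\sum_{j=0}^8X_j\lambda^j$ and numbers $t\ge1$ with
$\|X\|_w\le t$, $t^2\delta\to0$ and
$\Sigma\subseteq\sigma(P+\delta^8X)$. The determinant has degree at
most $16$, and so
\[
 \det\bigl(B(z)+X(\delta z)\bigr)=\kappa\prod_{i=1}^{16}(1-\delta z/i),
 \qquad \kappa=\det(B(0)+X_0)=O(t^2).
\]
Let $h=\sum_{i=1}^{16}1/i$. Expanding both sides, we find that all
coefficients of the polynomial
\begin{multline*}
 (1+\det X_0-\kappa)+\delta z\,\bigl(\tr(\adj(X_0)X_1)+\kappa h\bigr)\\
 +\tr\bigl(\adj(B(z))(X_0+\delta zX_1)\bigr)
\end{multline*}
are $O(t^2\delta^2)$. The ten polynomials $1$, $z$, $B_{ij}(z)$ and
$zB_{ij}(z)$ have distinct degrees, so they are linearly independent.
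The coordinates along the $B_{ij}$ give $X_0=O(t^2\delta^2)$. The
coordinate along $1$ then gives $\kappa\to1$. The coordinate along $z$
gives $\kappa h=O(t^3\delta^2)+O(t^2\delta)\to0$, a contradiction.

In contrast, Theorem \ref{main}(a) applies to $P(\lambda)\oplus I_{14}$
and gives $D_w(P\oplus I_{14},\Sigma)=O(\delta^8)$. Appending a constant
identity block, which has no finite eigenvalues, thus reduces the
distance by an unbounded factor.
\end{example}

\end{document}
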